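# Distributed Learning Removes Quantile Crossing in the Sobolev Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the curves produced by divide-and-conquer kernel quantile regression cross when the quantile level varies. For the Sobolev space of order $k\ge2$, whose eigenvalues decay with exponent $\alpha=2k$, the answer changes when the number of machines passes the order $(\log N)^\alpha$, where $N$ is the total sample size. With fewer machines, and in particular for the central estimator, the curves cross with probability tending to one. With more machines, the plain average is strictly increasing in the level over a whole interval of levels and all covariate values, without constraints, smoothing or rearrangement. Its derivative in the level consistently estimates the reciprocal conditional density in the uniform norm if and only if the number of machines is of larger order than $(\log N)^\alpha$. The proofs rest on matching exponential bounds for the gaps between interpolated observations.

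## 1 Introduction

The theory of divide-and-conquer learning mostly gives upper limits on the number of machines, below which averaging is as accurate as pooling the data (Zhang et al., 2015; Lin et al., 2017; Volgushev et al., 2019). Lian (2022) obtained such a limit for quantile regression in a reproducing kernel Hilbert space (RKHS). Later work added random features (Wang and Feng, 2024), and smoothing and decentralized networks (Chang et al., 2026). These RKHS results concern one quantile level at a time. When several levels are reported, however, the fitted curves should be ordered.

The usual remedies for crossing modify the estimator. One can impose constraints on finitely many levels (Takeuchi et al., 2006; Bondell et al., 2010; Liu and Wu, 2011), rearrange the curves (Chernozhukov et al., 2010), or smooth the loss (Fernandes et al., 2021). For unmodified estimators, Neocleous and Portnoy (2008) proved that linear regression quantiles are monotone along a suitably spaced grid of levels. Ghoshal and Chatterjee (2026) proved non-crossing for total variation denoising and observed that it fails for second-order penalties. Closest to us, Takeuchi et al. (2009) showed that the kernel quantile estimator is piecewise linear in the level and proposed using this path for conditional density estimation. Consistency results for the derivative of a conditional quantile normally require an additional bandwidth (Guerre and Sabbah, 2012; Fernandes et al., 2021).

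In this work we show that splitting the sample suffices for both purposes, and we find the exact order of the number of parts needed. Thus there is also a *lower* limit on the number of machines. To our knowledge, this is the first non-crossing guarantee over a continuum of levels for an unconstrained, unsmoothed quantile estimator with a higher-order penalty. Averaging is known to smooth unstable procedures (Bühlmann and Yu, 2002) and to improve some nonstandard rates (Banerjee et al., 2019). Here the Tikhonov penalty is essential as well: unpenalized regression quantiles are step functions of the level, and so are their averages.

Approximating the estimator by weighted least squares does not determine the sign of its derivative. We work instead with the *elbow set* of interpolated observations (Li et al., 2007), which determines the derivative exactly. A gap of $u$ bandwidths in this set has probability exponentially small in $u$, and it can produce slopes of either sign of size $u^\alpha$. The longest gaps have $u\asymp\log N$, which explains the threshold. Section 2 states and proves the results, Section 3 gives illustrations, and Section 4 concludes. The lemmas are proved in the Appendix.

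## 2 Crossing of distributed quantile estimators in the RKHS

Let $\mathcal H$ be the Sobolev space of order $k\ge2$ on $[0,1]$, with $\|f\|_{\mathcal H}^2=\|f\|^2+\|f^{(k)}\|^2$, where $\|\cdot\|$ is the Lebesgue $L^2$ norm. Let $K$ be its kernel and $\alpha=2k$. Write $\gamma(y|x)$ for the conditional density of the response, $f_{0,\tau}$ for its conditional $\tau$-quantile, and
$$q_\tau(x)=\partial_\tau f_{0,\tau}(x)=1/\gamma(f_{0,\tau}(x)|x).$$
An i.i.d. sample of size $N=mn$ is divided equally among $m$ machines. With $\rho_\tau(u)=u(\tau-1\{u\le0\})$, the local and distributed estimators are
$$\widehat f_{j,\tau}=\arg\min_{f\in\mathcal H}\sum_{i=1}^n\rho_\tau(y_i-f(x_i))+n\lambda\|f\|_{\mathcal H}^2,\qquad \bar f_\tau=\frac1m\sum_{j=1}^m\widehat f_{j,\tau},$$
where the first sum is over the data on machine $j$. The level ranges over a compact interval $\mathcal T\subset(0,1)$ of positive length, and $\lambda$ does not depend on it. Put $h=\lambda^{1/\alpha}$ and $L=\log N$. Derivatives in $\tau$ are right derivatives, and $c,C$ are generic positive constants. We assume the following.

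(A1) The covariate has a continuous positive density on $[0,1]$.

(A2) For some $0<\tau_-<\min\mathcal T$ and $\max\mathcal T<\tau_+<1$, the density $\gamma$ is Lipschitz in $(x,y)$ and bounded away from zero and infinity on the band $\{f_{0,\tau_-}(x)\le y\le f_{0,\tau_+}(x)\}$.

(A3) $\sup_{\tau\in\mathcal T}\|f_{0,\tau}\|_{\mathcal H}<\infty$.

(A4) $n^{-1/3}\le h\le N^{-\kappa}$ for some $\kappa>0$.

No tail condition is needed. Assumption (A4) includes the rate-optimal choices of $\lambda$; see Remark 1.

**Theorem 1** *Under (A1)–(A4), with probability at least $1-C/N$,*
$$\sup_{\tau\in\mathcal T}\|\partial_\tau\bar f_\tau-q_\tau\|_\infty\le C\Big(\frac{(\log N)^\alpha}{m}+\sqrt{\frac{\log N}{m}}+h^{1/3}\Big).$$

We first fix some conventions. We condition on the design, and assume that each local empirical distribution function is within $n^{-2/5}$ of the true one and that the design points and the endpoints $0,1$ are $N^{-3}$ apart. This has probability $1-O(1/N)$. Every interval $I$ with $|I|\ge h$ then contains $(1+o(1))nP(x\in I)$ points of each machine. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$, uniformly over such designs, levels, locations and the small perturbations defined below.

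We may also assume that $\log\gamma(\cdot|x)$ is Lipschitz on $\mathbb R$, uniformly in $x$. Indeed, replace the density outside the band by continuously joined exponential tails of the same masses, and couple the samples so that only responses outside the band move, each staying on its side. By Lemma 2(a) below on a polynomial grid of levels, and the Lipschitz bound in (F1), all fits to the modified data lie strictly inside the band outside a negligible event. They then satisfy the optimality conditions for the original data too.

Consider one machine, and identify indices with design points. A *perturbation* $(U,\nu)$ consists of a set $U$ of deleted points and a signed measure $\nu$. It is *small* if $|U|+\|\nu\|_{TV}\le L^2$. Its fit $f$ minimizes
$$\Psi(f)=\sum_{i\notin U}\rho_\tau(y_i-f(x_i))-\int f\,d\nu+n\lambda\|f\|_{\mathcal H}^2 .$$
With $\Lambda=2n\lambda$ and residuals $e_i=y_i-f(x_i)$, the fit is characterized by
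$$\Lambda f=\sum_{i\notin U}a_iK(x_i,\cdot)+\int K(t,\cdot)\,d\nu(t),\tag{1}$$
where $a_i=\tau$ if $e_i>0$, $a_i=\tau-1$ if $e_i<0$, and $a_i\in[\tau-1,\tau]$ if $e_i=0$. Both $f$ and $a$ are unique. The elbow set is $S=\{i\notin U:e_i=0\}$.

Let $K_S$ be the kernel of $\mathcal H_S=\{u\in\mathcal H:u|_S=0\}$, and put
$$G_S=K_S/\Lambda,\qquad D_S=\sum_{i=1}^nG_S(\cdot,x_i),\qquad \mathcal A=(-1)^k\frac{d^{\alpha}}{dx^{\alpha}}+1 .$$
Note that $\mathcal AK(t,\cdot)=\delta_t$ on $(0,1)$. We use three consequences of (1).

**(F1) Derivatives.** For a fixed sign pattern of the residuals, (1) is a linear system. Hence the fit is continuous and piecewise affine in $\tau$ and along finite-dimensional affine families of $\nu$. Differentiating (1) on a piece and projecting onto $\mathcal H_S$ shows that the derivative in the direction of a measure $\mu$ is $\int G_S(\cdot,t)\,d\mu(t)$. Likewise, the unperturbed fit has $\partial_\tau f=D_S$. Always $|G_S|\le C/\Lambda$ and $\|D_S\|_{\mathcal H}\le C/\lambda$, and both bounds are at most $N^C$.

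**(F2) Shifts.** Suppose $\Lambda\langle w,u\rangle_{\mathcal H}=\int u\,d\mu$ for all $u$. Then adding $\mu$ to $\nu$ has the same effect on the residuals as replacing each $y_i$ by $y_i-w(x_i)$. If $\|w\|_\infty\le1$, the $\chi^2$ divergence between the shifted and original laws, in either order, is at most $\exp\{C\sum_iw(x_i)^2\}-1$.

**(F3) Changes of $S$.** Call $i$ *$\delta$-critical* if $|e_i|\le\delta$ and $a_i$ is within $\delta$ of $\tau$ or $\tau-1$. Along a continuous path, $i$ can enter or leave $S$ only by becoming $0$-critical. For a fixed set $V$ of one or two indices,
$$P(\text{all }i\in V\text{ are }\delta\text{-critical})\le(N^C\delta)^{|V|}.\tag{2}$$
Indeed, $f$ is then within $C\delta/\Lambda$ of a fit in which $V$ is deleted and replaced by point masses $\tau$ or $\tau-1$, and such fits do not depend on $y_V$. Also, if $\psi_i$ is a smooth bump of width $N^{-3}$ centered at $x_i$ with $\psi_i(x_i)=1$, then
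$$a_i=\Lambda\int f\,\mathcal A\psi_i\,dx-\int\psi_i\,d\nu.\tag{3}$$

We now state four lemmas. Define
$$\operatorname{gap}(S)=\sup_{t\in[0,1]}\operatorname{dist}(t,S),\qquad \bar h=hL^2,\qquad R=hn^\eta,\quad \eta=\min\{\kappa/2,\ 1/(24k)\}.$$

**Lemma 1** *For each $p\ge2$ there are $\epsilon,C>0$ with the following property. If $\ell\le\epsilon$ and*
$$\operatorname{dist}(t,S)\le\sigma(t):=\{\ell^2+\epsilon^2(t-x)^2\}^{1/2}\quad\text{for all }t\in[0,1],\tag{4}$$
*then $|K_S(x,t)|\le C\ell^{\alpha-1}(1+|t-x|/\ell)^{-p}$. Moreover, if $S,S'$ have gaps at most $\bar h$ and agree on $[x-R,x+R]$, then $\|G_S(x,\cdot)-G_{S'}(x,\cdot)\|_\infty$ is negligible.*

**Lemma 2** *For every fixed small perturbation:*

*(a) $\|f-f_{0,\tau}\|_\infty\le C\sqrt h\,L$ outside a negligible event.*

*(b) For every interval $I\subset[0,1]$, $P(S\cap I=\emptyset)\le Ce^{-c|I|/h}$ up to a negligible term. In particular, $\operatorname{gap}(S)\le\bar h$ outside a negligible event.*

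For $b\in[\tau-1,\tau]^U$, let $f^{U,b}$ and $S^{U,b}$ correspond to the perturbation $(U,\sum_{i\in U}b_i\delta_{x_i})$. In the remaining lemmas, $S$ refers to the unperturbed fit. The next identity is a kernel version of the finite-sample density formula of Koenker and Bassett (1978); see also Knight (2008) on interpolated points in fixed dimension.

**Lemma 3** *For every set $U$ of design points and every function $F$,*
$$E[F(S)1\{U\subset S\}]=\int E\Big[F(S^{U,b}\cup U)\det\big(G_{S^{U,b}}(x_i,x_j)\big)_{i,j\in U}\prod_{i\in U}\gamma(f^{U,b}(x_i)|x_i)\Big]db.$$

**Lemma 4** *(a) Outside a negligible event determined by the responses other than $y_i$, the part of $S$ at distance at least $R$ from $x_i$ is the same for all values of $y_i$.*

*(b) Let $W=[x-R,x+R]$, $U\subset W$ and $|U|\le L$. For every $b$, the laws of $S^{U,b}\cap W$ and $S\cap W$ are within $C\sqrt h\,L^2$ in total variation.*

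**Sketch of Proof of Theorem 1.** Lemmas 1 and 2 give the local slope a tail of order $\exp(-ct^{1/\alpha})$. To find its mean, we interpolate $q_\tau$ on the elbow set. The Jacobian in Lemma 3 cancels the denominator of each cardinal function, and the density cancels $q_\tau$. By Lemma 4, what remains is close to $ED_S$. We then apply concentration across machines and pass from a grid to all levels.

**Proof of Theorem 1.** *Step 1: tails.* Fix $(x,\tau)$, and use Lemma 1 with $p=2$ and $\ell=uh$, where $4\le u\le L^2$. If (4) holds, summing over the design gives
$$|D_S(x)|\le Cn\ell^\alpha/\Lambda\le Cu^\alpha.\tag{5}$$
If (4) fails, then for some $t_j=x+jh\in[0,1]$, $j\in\mathbb Z$, the set $S$ has no point within $\sigma(t_j)/2\ge c(u+|j|)h$ of $t_j$. Summing Lemma 2(b) over $j$ gives
$$P(|D_S(x)|>Cu^\alpha)\le Ce^{-cu}+\text{negligible}.\tag{6}$$
Since $|D_S|\le N^C$, it follows that $ED_S(x)^2\le C$.

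*Step 2: the mean.* By (A2) and (A3), $q_\tau$ is uniformly Lipschitz. Mollifying it at scale $\sqrt h$ gives $w$ with $\|w-q_\tau\|_\infty\le C\sqrt h$ and $\|w\|_{\mathcal H}\le Ch^{-(k-1)/2}$. Let $w_S$ be the minimum-norm interpolant of $w$ on $S$. We have $|w(x)-w_S(x)|\le K_S(x,x)^{1/2}\|w\|_{\mathcal H}$, which is $O(\sqrt h)$ when $\operatorname{gap}(S)\le\bar h$. Thus $Ew_S(x)=q_\tau(x)+O(\sqrt h)$.

The function $K_{S\setminus i}(\cdot,x_i)$ lies in the span of $\{K(x_j,\cdot):j\in S\}$ and vanishes on $S\setminus i$. Hence
$$w_S(x)=\sum_{i\in S}w(x_i)\frac{G_{S\setminus i}(x,x_i)}{G_{S\setminus i}(x_i,x_i)}.$$
Applying Lemma 3 with $U=\{i\}$ to each term gives
$$Ew_S(x)=\sum_{i=1}^n\int_{\tau-1}^{\tau}E\big[w(x_i)\gamma(f^{i,b}(x_i)|x_i)\,G_{S^{i,b}}(x,x_i)\big]db.\tag{7}$$
Outside negligible events, Lemmas 1 and 2 show that $w(x_i)\gamma(f^{i,b}(x_i)|x_i)=1+O(\sqrt h\,L)$, and that both $|G_{S^{i,b}}(x,x_i)|$ and $|G_S(x,x_i)|$ are at most
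$$g_i=\frac{CL^{2\alpha}}{n\bar h}\Big(1+\frac{|x_i-x|}{\bar h}\Big)^{-2},\qquad\text{where }\sum_ig_i\le CL^{2\alpha}.$$
The terms with $|x_i-x|>R$ are negligible, because $p$ in Lemma 1 is arbitrary. For the other terms, use Lemma 4(b) to couple $S^{i,b}$ and $S$ so that they agree on $W$ except with probability $C\sqrt h\,L^2$. The last assertion of Lemma 1 then gives
$$|EG_{S^{i,b}}(x,x_i)-EG_S(x,x_i)|\le C\sqrt h\,L^2g_i+\text{negligible}.$$
So (7) equals $ED_S(x)+O(\sqrt h\,L^{2\alpha+2})$, and
$$|ED_S(x)-q_\tau(x)|\le Ch^{1/3}.\tag{8}$$

*Step 3: concentration.* Let $D_{j,\tau}$ denote $D_S$ for machine $j$ at level $\tau$, and fix $A>0$. Put $X_j=D_{j,\tau}(x)1\{|D_{j,\tau}(x)|\le B\}$ with $B=C_AL^\alpha$. By (6), for large $C_A$ the truncation changes some variable with probability at most $N^{-A}$, and changes each mean by at most $1/N$.

Also by (6), $E\exp(2c|X_j|^{1/\alpha})\le C$ for some $c>0$. If $|\theta|\le cB^{1/\alpha-1}$, then $|\theta X_j|\le c|X_j|^{1/\alpha}$, so $EX_j^2e^{|\theta X_j|}\le C$ and $Ee^{\theta(X_j-EX_j)}\le e^{C\theta^2}$. Chernoff's bound with $|\theta|=\min\{\sqrt{L/m},\,cB^{1/\alpha-1}\}$, together with (8), gives
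$$\Big|\frac1m\sum_jD_{j,\tau}(x)-q_\tau(x)\Big|\le C\Big(\frac{L^\alpha}m+\sqrt{\frac Lm}+h^{1/3}\Big)\tag{9}$$
with probability $1-O(N^{-A})$. These functions are $N^C$-Lipschitz in $x$, so a grid makes (9) uniform in $x$.

*Step 4: all levels.* Cover $\mathcal T$ by $O(1/\delta)$ cells $[t,t+\delta)$ with $t\in\mathcal T$. By (F1) and (3), $(e_i,a_i-\tau)$ is $N^C$-Lipschitz in $\tau$. An observation that enters or leaves its elbow set within a cell is therefore $N^C\delta$-critical at $t$. By (2) and independence of the machines, the probability that some cell has two such observations among all $N$ is at most $N^{C'}\delta$. Choose $\delta=N^{-C'-1}$.

With probability $1-O(1/N)$, at every left endpoint $t$, (9) holds and all elbow sets have gap at most $ChL$. Throughout a cell, all machines but one keep their elbow sets, and hence their slopes. The remaining elbow set changes by at most one point, so its gap stays below $3ChL$. By (5), the average slope changes by at most $CL^\alpha/m$ within the cell. $\square$

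The first term in Theorem 1 cannot be improved, and an error of that size occurs in the direction that causes crossing. To show this we need two more lemmas.

**Lemma 5** *There are $\beta_0,C_1>0$ such that, for fixed $\beta\in(0,\beta_0]$ and large $N$, every interval $I$ of length $\beta hL$ satisfies $P(S^{U,b}\cap I=\emptyset)\ge N^{-C_1\beta}$ for all $U\subset I$ with $|U|\le L$ and all $b$.*

**Lemma 6** *There are $0<z_1<\dots<z_\alpha<1$ such that no function*
$$v(s)=\theta s^\alpha+P(s)+\sum_{l=1}^\alpha c_l(s-z_l)_+^{\alpha-1},\qquad\theta\ne0,\quad\deg P<\alpha,$$
*is nonnegative on $[0,1]$ and vanishes at every $z_l$.*

**Theorem 2** *Under (A1)–(A4), suppose $1\le m\le(\log N)^{2\alpha-1}$. For each fixed $\tau\in\mathcal T$, with probability tending to one,*
$$\min_{x\in[0,1]}\{\partial_\tau\bar f_\tau(x)-q_\tau(x)\}\le-c\,\frac{(\log N)^\alpha}m .$$

In this range of $m$, the two theorems match up to constants. Since $q_\tau$ is bounded away from zero and infinity, they give the following.

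**Corollary 1** *Under (A1)–(A4), there are $0<c_0<C_0$ such that:*

*(a) If $m\ge C_0(\log N)^\alpha$, then with probability tending to one, $\tau\mapsto\bar f_\tau(x)$ is strictly increasing on $\mathcal T$ for every $x\in[0,1]$.*

*(b) If $m\le c_0(\log N)^\alpha$, then with probability tending to one, $\bar f_{\tau'}(x)<\bar f_\tau(x)$ for some $x$ and some $\tau<\tau'$ in $\mathcal T$.*

*(c) $\sup_{\tau\in\mathcal T}\|\partial_\tau\bar f_\tau-q_\tau\|_\infty\to0$ in probability if and only if $m/(\log N)^\alpha\to\infty$.*

**Sketch of Proof of Theorem 2.** We find an interval of length $\beta hL$ in which the elbow set of the first machine follows the pattern of Lemma 6. This forces a slope below $-cL^\alpha$. At the same point, the other machines behave typically.

**Proof of Theorem 2.** Fix $\beta\le\beta_0$ with $C_1\beta<\kappa/3$, and put $\ell=\beta hL$. For $I=[t,t+\ell]\subset(0,1)$ and small $\delta>0$, let $\Omega_I$ be the event that $S\cap I$ has exactly $\alpha$ points, one within $\delta\ell$ of each $t+\ell z_l$. By Lemma 2(b) and (5), $\|D_S\|_\infty\le C_2L^\alpha$ with probability tending to one.

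*Step 1: the pattern forces a negative slope.* We claim that for some $\delta>0$ and all large $N$,
$$\Omega_I\ \text{ and }\ \|D_S\|_\infty\le C_2L^\alpha\quad\text{imply}\quad\min_ID_S\le-\delta L^\alpha.\tag{10}$$
Otherwise there are counterexamples with $N\to\infty$, $\delta\to0$ and $t$ convergent. The functions $v_N(s)=L^{-\alpha}D_S(t+\ell s)$ are uniformly bounded on $[0,1]$. With $s_i=(x_i-t)/\ell$, they satisfy
$$(-1)^kv_N^{(\alpha)}=\frac{\beta^\alpha}{2n\ell}\sum_{x_i\in I}\delta_{s_i}-\ell^\alpha v_N+\sum_{x_i\in S\cap I}c_i\delta_{s_i}\quad\text{on }(0,1),$$
for some coefficients $c_i$. The first term on the right converges weakly to a positive multiple of Lebesgue measure, and the second tends to zero.

Integrating $\alpha$ times writes $v_N$ as a function converging uniformly to $\theta s^\alpha$, with $\theta\ne0$, plus a bounded spline of degree $\alpha-1$ whose knots tend to the $z_l$. The truncated power bases of these splines converge uniformly to a linearly independent system, so their coefficients are bounded. A subsequence of $v_N$ therefore converges uniformly to a function excluded by Lemma 6. This proves (10), and we fix such a $\delta$.

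*Step 2: the probability of the pattern.* At least $(cn\ell)^\alpha$ sets $U$ of design points realize the pattern. If $S'\cap I=\emptyset$, then disjoint bumps of width $c\ell$ around the points of $U$ belong to $\mathcal H_{S'}$ and have squared norm at most $C\ell^{1-\alpha}$. Testing against their linear combinations gives
$$\big(G_{S'}(x_i,x_j)\big)_{i,j\in U}\succeq c\,\ell^{\alpha-1}\Lambda^{-1}\,\mathrm{Id}.$$
Summing Lemma 3 over these $U$, and using Lemmas 2(a) and 5, we get
$$P(\Omega_I)\ge(cn\ell^\alpha/\Lambda)^\alpha\,(N^{-C_1\beta}-\text{negligible})\ge N^{-C_1\beta}$$
for large $N$, because $n\ell^\alpha/\Lambda=(\beta L)^\alpha/2\to\infty$.

*Step 3: the pattern occurs.* Choose $\lceil N^{\kappa/3}\rceil$ such intervals at mutual distances at least $2R$. For functions of independent responses, the martingale decomposition and the Cauchy–Schwarz and Jensen inequalities give
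$$|\operatorname{Cov}(F,F')|\le\sum_i\{E\operatorname{Var}_i(F)\,E\operatorname{Var}_i(F')\}^{1/2},$$
where $\operatorname{Var}_i$ is the variance in $y_i$ alone. Each $x_i$ is at distance at least $R$ from one of any two intervals. By Lemma 4(a), the indicators of the events $\Omega_I$ thus have negligible covariances. Their sum $Y$ has $EY\to\infty$ and $\operatorname{Var}Y\le EY+o(1)$, so $P(Y>0)\to1$.

By (10), with probability tending to one there is a point $x^*$, determined by machine 1, with $D_{1,\tau}(x^*)\le-\delta L^\alpha$. Conditionally on that machine, (6), (8) and Chebyshev's inequality give
$$\sum_{j\ge2}\{D_{j,\tau}(x^*)-q_\tau(x^*)\}=O_p(\sqrt m+mh^{1/3})=o_p(L^\alpha).$$
Finally, by (2), almost surely no observation is $0$-critical at the fixed level $\tau$. Hence $\partial_\tau\bar f_\tau=m^{-1}\sum_jD_{j,\tau}$, and the theorem follows. $\square$

**Remark 1** *Non-crossing costs nothing in the learning rate. Suppose that $\gamma$ and $\partial_y\gamma$ are bounded and that $f_{0,\tau}=\mathcal L^rg$, where $\mathcal L$ is the kernel integral operator, $g\in\mathcal H$ and $0<r\le1/2$. Put $s=(2r+1)\alpha$ and $\lambda\asymp N^{-\alpha/(s+1)}$. Theorem 2 of Lian (2022) gives the optimal rate $\|\bar f_\tau-f_{0,\tau}\|=O_p(N^{-s/(2s+2)})$ whenever $m\lesssim N^{\zeta}$, where*
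$$\zeta=\min\Big\{\frac{(2r+1)(\alpha^2+1)-(8r+2)\alpha}{2\alpha(s+1)},\ \frac{2\alpha r}{s+1}\Big\}>0.$$
*In that range $n\gtrsim h^{-\alpha-1}$, so (A4) holds. For $C_0(\log N)^\alpha\le m\lesssim N^\zeta$, the distributed estimator therefore has the optimal rate and does not cross, whereas the central estimator crosses.*

## 3 Some illustrations

The simulations of Lian (2022) use $k=2$, a uniform covariate and, up to a linear shift, the model $y=\sin(2\pi x)+(1+x)\varepsilon/2$ with standard normal $\varepsilon$. This model satisfies (A1)–(A3), so the threshold has order $(\log N)^4$. For $m$ of larger order satisfying (A4), the slope converges uniformly to $(1+x)/\{2\phi(\Phi^{-1}(\tau))\}$. Its reciprocal thus estimates the unknown density weight in Lian's least squares approximation, with no further tuning parameter.

For $k=2$, the source of the negative slopes can be seen directly. After rescaling, $D_S$ is the deflection of a uniformly loaded beam pinned at the elbow points. Take a beam with $v''''=24$, clamped at $-1$ and $2$ and pinned at $0$. Then
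$$v(s)=s(s+1)^3\ \text{ on }[-1,0],\qquad v(s)=s(s-2)^2(s+\tfrac14)\ \text{ on }[0,2].$$
The long span moves with the load and levers the short span the opposite way, to a minimum of $-27/256$. Stretching the configuration by a factor $u$ multiplies this value by $u^4$.

The restriction $k\ge2$ is necessary. The function $K_S(x,\cdot)$ is the unique maximizer of $2u(x)-\|u\|_{\mathcal H}^2$ over $\mathcal H_S$. When $k=1$, replacing $u$ by $|u|$ does not decrease this objective, so $K_S\ge0$. By (F1) the curves then never cross, for any $m$. This parallels the first-order result of Ghoshal and Chatterjee (2026).

## 4 Conclusion

We showed that order $(\log N)^\alpha$ machines are necessary and sufficient for averaged Sobolev quantile estimators not to cross. The same threshold governs uniform estimation of the conditional density from their slopes.

The results are asymptotic, and we have not identified the constant at the threshold. The crossings found below it may involve very close levels, and we do not claim that they are visible on a fixed coarse grid. The term $h^{1/3}$ is not optimized. Our proofs use a one-dimensional covariate and the locality of the Sobolev norm. In dimension $d$, the same gap heuristic suggests the exponent $2k/d$, but we have not proved this.

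## Appendix: Proof of Lemmas

**Proof of Lemma 1.** We use the weighted energy method of Agmon (1982). Related decay bounds for kernel interpolation appear in Hangelbroek et al. (2010).

If $u$ has $k$ zeros in an interval $V$, Rolle's theorem gives
$$\sup_V|u^{(j)}|\le|V|^{k-j-1/2}\|u^{(k)}\|_{L^2(V)},\qquad 0\le j<k.\tag{A.1}$$
The function $\sigma$ is $\epsilon$-Lipschitz and at most $2\epsilon$. Partition $[0,1]$ into consecutive intervals of length $8k$ times the value of $\sigma$ at the left endpoint, merging the final remainder with its neighbor. For small $\epsilon$, each interval contains $k$ points of $S$, and $\sigma$ is comparable to its length on it. Hence, for $u\in\mathcal H_S$,
$$\sum_{j<k}\|\sigma^{j-k}u^{(j)}\|\le C\|u^{(k)}\|,\qquad |u(t)|\le C\sigma(t)^{k-1/2}\|u\|_{\mathcal H},\tag{A.2}$$
with $C$ depending only on $k$.

Put $g=K_S(x,\cdot)$, $\omega=(\sigma/\ell)^{p+k}$ and $v=\omega g\in\mathcal H_S$. We have $|(\omega^{\pm1})^{(j)}|\le C_p\epsilon^j\sigma^{-j}\omega^{\pm1}$. By Leibniz's rule and (A.2),
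$$\|\omega^{\mp1}(\omega^{\pm1}v)^{(k)}-v^{(k)}\|\le C_p\epsilon\|v^{(k)}\|.$$
For small $\epsilon$, it follows that
$$\tfrac12\|v\|_{\mathcal H}^2\le\langle\omega^{-1}v,\omega v\rangle_{\mathcal H}=\langle g,\omega v\rangle_{\mathcal H}=v(x)\le C\ell^{k-1/2}\|v\|_{\mathcal H}.$$
Thus $\|v\|_{\mathcal H}\le C\ell^{k-1/2}$. Applying the second bound in (A.2) to $v$ proves the first assertion.

For the second, take $\ell=\bar h$ and a smooth cutoff $\chi$ equal to one within $R/2$ of $x$ and zero beyond $R$. Then $\chi g\in\mathcal H_{S\cup S'}$, and $K_{S\cup S'}(x,\cdot)$ is the projection of $g$ onto that space. Therefore
$$\|g-K_{S\cup S'}(x,\cdot)\|_{\mathcal H}\le\|(1-\chi)\omega^{-1}v\|_{\mathcal H}\le C_p\bar h^{-k}(\bar h/R)^p.$$
This is negligible, since $\bar h/R\le N^{-c}$ and $p$ is arbitrary. The same bound holds for $S'$. $\square$

**Proof of Lemma 2.** Write $\|u\|_\lambda^2=\|u\|^2+\lambda\|u\|_{\mathcal H}^2$, and partition $[0,1]$ into cells $V$ with lengths in $[h,2h]$. We have $\max_Vu^2\le2\min_Vu^2+4h\|u'\|_{L^2(V)}^2$, and the interpolation inequality $h\|u'\|\le\varepsilon\|u\|+C_\varepsilon h^k\|u\|_{\mathcal H}$. Together they give
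$$\|u\|_\lambda^2\asymp h\sum_V\min_Vu^2+\lambda\|u\|_{\mathcal H}^2\asymp h\sum_V\max_Vu^2+\lambda\|u\|_{\mathcal H}^2.\tag{A.3}$$
In particular, $\|u\|_\infty\le Ch^{-1/2}\|u\|_\lambda$ and $\|u\|_\lambda^2\asymp n^{-1}\sum_iu(x_i)^2+\lambda\|u\|_{\mathcal H}^2$.

(a) Let $\delta=C_3(\sqrt\lambda+L/\sqrt{nh})$. By (A4), $\|u\|_\lambda\le\delta$ implies $\|u\|_\infty\le C\sqrt h\,L=o(1)$. Let $Z(u)$ be the total check loss of $f_{0,\tau}+u$ minus that of $f_{0,\tau}$, over all $n$ observations. Then $EZ(u)\ge c\sum_iu(x_i)^2$. Symmetrization, contraction and the bounded difference inequality give
$$\sup_{\|u\|_\lambda\le\delta}|Z(u)-EZ(u)|\le C\delta L\sqrt{n/h}$$
with probability at least $1-e^{-L^2}$. The perturbation contributes at most $L^2\|u\|_\infty$. So on $\|u\|_\lambda=\delta$,
$$\Psi(f_{0,\tau}+u)-\Psi(f_{0,\tau})\ge cn\delta^2-C\delta\big(n\sqrt\lambda+L\sqrt{n/h}+L^2/\sqrt h\big).$$
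This is positive for large $C_3$, and convexity proves (a).

(b) We first show that, outside a negligible event,
$$\Psi(f+v)-\Psi(f)\ge cn\|v\|_\lambda^2-Cn^{-1/5}\qquad\text{whenever }\|v\|_\infty\le1.\tag{A.4}$$
Condition on the sign pattern of the residuals and on $y_S$. These determine $f$ through (1), and the only restriction on each remaining response is the side of $f(x_i)$ on which it lies. The remaining responses are therefore conditionally independent, each with its original law restricted to that side.

By (a) and Chernoff's bound, we may assume that $\|f-f_{0,\tau}\|_\infty\le1$ and that every cell contains at least $cnh$ residuals of each sign. Let $s_0=n^{-3/5}$, so that $nhs_0\ge n^{1/15}$. Apply Chernoff's bound conditionally, over all cells and dyadic values of $s$. Outside a negligible event, every cell then has at least $cnhs$ residuals in each of $(0,s]$ and $[-s,0)$, for all $s\in[s_0,1]$.

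By (1),
$$\Psi(f+v)-\Psi(f)=\sum_{i\notin U}\{\rho_\tau(e_i-v(x_i))-\rho_\tau(e_i)+a_iv(x_i)\}+n\lambda\|v\|_{\mathcal H}^2.$$
Each summand is nonnegative, and equals $|v(x_i)|-|e_i|$ when $e_i$ lies strictly between $0$ and $v(x_i)$. A cell with $\min_V|v|\ge2s_0$ thus contributes at least $cnh\min_Vv^2$. Omitting the other cells loses at most $Cns_0^2$, so (A.3) gives (A.4).

Next we use a volume comparison in the spirit of the Alexandrov–Bakelman–Pucci estimate. Let $M$ be a large constant, and assume $d=\lfloor|I|/(Mh)\rfloor\ge1$, since otherwise the bound is trivial. Let $\mathcal W$ be spanned by $d$ disjoint translates, inside $I$, of a fixed smooth bump rescaled to width $Mh$. For $w\in\mathcal W$, scaling gives
$$\|w\|\le C(Mh)^k\|w\|_{\mathcal H},\qquad\|\mathcal Aw\|\le C(Mh)^{-k}\|w\|_{\mathcal H}.$$
Let $\mathcal B=\{w\in\mathcal W:n\lambda\|w\|_{\mathcal H}^2\le1\}$. Let $f_w$ minimize $\Psi-\Lambda\langle w,\cdot\rangle_{\mathcal H}$, with elbow set $S_w$.

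On the event (A.4), every $w\in\mathcal B$ has $n\|f_w-f\|_\lambda^2\le1/4$. Otherwise convexity gives $v$ with $n\|v\|_\lambda^2=1/4$ and
$$\Psi(f+v)-\Psi(f)\le\Lambda\langle w,v\rangle_{\mathcal H}\le\Lambda\|\mathcal Aw\|\|v\|\le CM^{-k},$$
which contradicts (A.4) for large $M$ and $N$. Let $T(w)$ be the $\mathcal H$-orthogonal projection of $f_w$ onto $\mathcal W$. We have shown that $T(\mathcal B)\subset T(0)+\frac12\mathcal B$.

The map $T$ is monotone, since $\langle f_w-f_{w'},w-w'\rangle_{\mathcal H}\ge0$. If $S_w\cap I=\emptyset$, then (1) shows that $f_{w'}=f_w+w'-w$ for all nearby $w'\in\mathcal W$, so $T$ is a translation near $w$. Monotonicity along segments then gives $T(w')\ne T(w)$ for every $w'\ne w$. Thus $T$ is injective and volume preserving on $\{w\in\mathcal B:S_w\cap I=\emptyset\}$. This set therefore fills at most a fraction $2^{-d}$ of $\mathcal B$.

By Fubini's theorem, some deterministic $w\in\mathcal B$ has $P(S_w\cap I=\emptyset)\le2^{-d}+\text{negligible}$. Since $\sum_iw(x_i)^2\le Cn\|w\|_\lambda^2\le C$ and $\|w\|_\infty=o(1)$, (F2) and Cauchy–Schwarz give
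$$P(S\cap I=\emptyset)\le C\,P(S_w\cap I=\emptyset)^{1/2}.$$
This proves (b). $\square$

**Proof of Lemma 3.** Fix the responses outside $U$. By (1), $U\subset S$ holds if and only if $y_U=(f^{U,b}(x_i))_{i\in U}$ for some $b\in[\tau-1,\tau]^U$. In that case $b=a_U$ and $S=S^{U,b}\cup U$. The map $b\mapsto y_U$ is thus injective. By (F1) it is piecewise affine, with Jacobian matrix $(G_{S^{U,b}}(x_i,x_j))_{i,j\in U}$ almost everywhere. Changing variables in the integral over $y_U$ proves the formula. $\square$

**Proof of Lemma 4.** We first prove a locality claim. Suppose that $(U,\nu+t\mu)$ is small for $0\le t\le1$, with fit $f_t$ and elbow set $S_t$. Then, outside a negligible event, $S_t$ does not depend on $t$ at distance at least $R$ from the support of $\mu$.

Let $X$ be the set of points at distance at least $R/2$ from that support. By (F1),
$$E\sup_t\sup_X|f_t-f_0|\le\int_0^1E\sup_{x\in X}\int|G_{S_t}(x,s)|\,d|\mu|(s)\,dt,$$
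which is negligible by Lemmas 1 and 2(b). Fix $A>0$. By Markov's inequality and (3), outside a negligible event, $(e_i,a_i)$ moves by at most $N^{-A}$ for every $i$ at distance at least $R$ from the support. Such an index can enter or leave $S_t$ only if it is $N^{-A}$-critical at $t=0$. By (2), this has total probability at most $N^{C-A}$, which proves the claim.

(a) Whatever the value of $y_i$, the fit equals $f^{i,b}$ with $b=a_i$. Apply the claim with $U=\{i\}$, $\nu=(\tau-1)\delta_{x_i}$ and $\mu=\delta_{x_i}$.

(b) By symmetry, assume $x\le1/2$. We first compare two values $b,b'$. Put $\mu=\sum_{i\in U}(b_i'-b_i)\delta_{x_i}$. Let $\Gamma$ solve $\mathcal A\Gamma=\delta_0$ and vanish on $(-\infty,0)$, so that $|\Gamma^{(j)}(t)|\le Ct^{\alpha-1-j}$ for $0<t\le1$ and $j<\alpha$. Let $\chi$ be a smooth cutoff equal to one to the left of $x+2R$ and zero to the right of $x+3R$.

The function $w=\Lambda^{-1}\chi\cdot(\Gamma*\mu)\in\mathcal H$ has compact support in $(0,1)$, of length at most $4R$. By Leibniz's rule, $\Lambda\mathcal Aw=\mu-\mu'$, where $\mu'$ is supported in $[x+2R,x+3R]$ and $\|\mu'\|_{TV}\le CL$. Moreover,
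$$\|w\|_\infty\le\frac{CLR^{\alpha-1}}\Lambda=o(1),\qquad\sum_iw(x_i)^2\le\frac{CL^2n^{(4k-1)\eta}}{nh}\le CL^2n^{-1/2}.$$
By (F2), adding $\mu-\mu'$ changes the law of the elbow set by at most $CLn^{-1/4}$ in total variation. By the claim, adding $\mu'$ next leaves its part in $W$ unchanged outside a negligible event. So the laws of $S^{U,b}\cap W$ and $S^{U,b'}\cap W$ are within $CLn^{-1/4}\le C\sqrt h$.

Finally, set $b_i'=\tau-1\{y_i<f_{0,\tau}(x_i)\}$ for $i\in U$. This vector is independent of the responses outside $U$. By Lemma 2(a) and the boundedness of $\gamma$, $S=S^{U,b'}$ except with probability $C|U|\sqrt h\,L$. Conditioning on $b'$ completes the proof. $\square$

**Proof of Lemma 5.** Put $\ell=|I|$ and $J=\ell/h=\beta L$. Let $K^*$ be the kernel of $\mathcal H$ under the norm $\|u\|_*^2=\|u\|_{\mathcal H}^2+\bar h^{-\alpha}\|u\|^2$. If $\operatorname{gap}(S')\le4\bar h$, then (A.1) gives $\|u\|_*\le C\|u\|_{\mathcal H}$ on $\mathcal H_{S'}$, and hence $K_{S'}\preceq CK^*$.

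Let $\Sigma=(\Lambda^{-1}K^*(x_i,x_j))_{x_i,x_j\in I}$. Its eigenvalues $s_1\ge s_2\ge\cdots$ are the nonzero eigenvalues of the form $\Lambda^{-1}\sum_{x_i\in I}u(x_i)^2$ relative to $\|u\|_*^2$. By (A.3) at scale $\bar h$, $\|u\|_\infty^2\le C\bar h^{\alpha-1}\|u\|_*^2$, so $s_1\le CL^{2\alpha}$.

Now divide $I$ into $j$ equal parts and require $u$ to vanish at $k$ fixed points in each. Each part contains at most $Cn(\ell/j+h)$ design points. By (A.1) and the min–max principle,
$$s_{kj+1}\le C\{(J/j)^\alpha+(J/j)^{\alpha-1}\},\qquad j\ge1.$$
Since $\alpha-1>1$, for any fixed $C_4$ and large $N$ this gives
$$\log\det(\mathrm{Id}+2C_4\Sigma)\le C\log L+CJ\le C_5\beta L,\tag{A.5}$$
where $C_5$ does not depend on $\beta$.

If $S\cap I=U$ and $\operatorname{gap}(S)\le\bar h$, then $\operatorname{gap}(S\setminus U)\le4\bar h$. Lemma 3 therefore gives, for a suitable $C_4$,
$$P(S\cap I=U,\ \operatorname{gap}(S)\le\bar h)\le C_4^{|U|}\det(\Sigma_U)\,\sup_bP(S^{U,b}\cap I=\emptyset),$$
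where $\Sigma_U$ is the principal submatrix on $U$. For $|U|\le L$, bound the last factor by Lemma 4(b). For $|U|>L$, bound it by $2^{|U|-L}$. Summing over $U$ and using $\sum_Ut^{|U|}\det\Sigma_U=\det(\mathrm{Id}+t\Sigma)$ with (A.5), we obtain
$$\tfrac12\le\{P(S\cap I=\emptyset)+C\sqrt h\,L^2+2^{-L}\}\,N^{C_5\beta}.$$
Both error terms are at most $N^{-c}$, with $c$ independent of $\beta$. For small $\beta$, it follows that $P(S\cap I=\emptyset)\ge\frac14N^{-C_5\beta}$. Another application of Lemma 4(b) proves the lemma with $C_1=2C_5$. $\square$

**Proof of Lemma 6.** Such a function $v$ is continuously differentiable, so it would satisfy $v(z_l)=v'(z_l)=0$ for all $l$. Choose any $z_1\in(0,1)$, and let $\mathcal V_1$ be the space of polynomials of degree at most $\alpha$ with a double zero at $z_1$. It has dimension $\alpha-1$. Given $z_l$ and $\mathcal V_l$, put
$$\mathcal V_l^+=\mathcal V_l+\mathbb R\,(s-z_l)^{\alpha-1},\qquad\mathcal V_{l+1}=\{P\in\mathcal V_l^+:P(z_{l+1})=P'(z_{l+1})=0\}.$$
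A nonzero polynomial has finitely many zeros, and so does the Wronskian of two linearly independent polynomials. We can therefore choose $z_{l+1}\in(z_l,1)$ so that $\dim\mathcal V_{l+1}=\max\{\dim\mathcal V_l^+-2,0\}$. Then $\dim\mathcal V_l\le\alpha-l$, so $\mathcal V_\alpha=\{0\}$.

By induction, the polynomial piece of $v$ immediately to the left of $z_l$ belongs to $\mathcal V_l$. For $l=\alpha$ this piece must vanish, which is impossible because its leading coefficient is $\theta\ne0$. $\square$
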